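# Tight Gap-Dependent Memory-Pass-Regret Trade-Off for Streaming Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the gap-dependent regret of stochastic multi-armed bandits when $n$ arms arrive in a stream, at most $m<n$ of them fit in the memory, and $P$ passes are allowed. For $\alpha>0$, let $S=1+\alpha+\dots+\alpha^P$ and $\gamma=(1+\alpha^P)/S$. For every $\alpha>1/2$, $m\ge2$ and sufficiently large horizon $T$, the best guarantee proportional to $\sum_i\Delta_i^{1-2\alpha}$ under adversarial stream orders is
$$\Theta\bigg(\gamma\Big(\frac{n-m}{n}\Big)^{2-\gamma}\Big(\frac Tm\Big)^{1/S}\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}\bigg).$$
For $0<\alpha\le1/2$ and $m\ge3$, the same holds with $T/n$ in place of $T/m$. The hidden constants are absolute. Ye, Zhang and Zhao (2025) treated the case $P=1$, $\alpha\ge1$, with bounds that differ by a factor of order $\alpha16^\alpha$. We sharpen both of their bounds and extend them to any number of passes and any positive exponent. For $\alpha=1$, the answer is $\Theta\big(\frac1P(\frac{n-m}{n})^{\frac{2P}{P+1}}(\frac Tm)^{\frac1{P+1}}\sum_i\frac1{\Delta_i}\big)$.

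## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, a player pulls one of $n$ arms in each of $T$ rounds. Arm $i$ returns independent rewards in $[0,1]$ with unknown mean $\mu_i$. Its gap is $\Delta_i=\mu_*-\mu_i$, where $\mu_*=\max_j\mu_j$. If $A_t$ is the arm pulled in round $t$, the regret is $R(T)=\sum_{t\le T}\Delta_{A_t}$. With all arms available, the minimax expected regret is $\Theta(\sqrt{nT})$, and UCB has the gap-dependent guarantee $O(\sum_{i:\Delta_i>0}\log T/\Delta_i)$ [LS20].

In the streaming model the player holds only $m<n$ arms, and a discarded arm is unavailable until the next pass. The minimax regret with $P$ passes is known up to logarithmic factors [HYZ25]. For gap-dependent regret, Ye, Zhang and Zhao [YZZ25] introduced guarantees of the form
$$\mathbf E[R(T)]\le C\cdot H,\qquad H=\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha},$$
where $C$ does not depend on the instance. They found the best $C$ for one pass and $\alpha\ge1$, up to a factor exponential in $\alpha$.

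This leaves three questions. How do memory and passes interact in a gap-dependent bound? What happens for $\alpha<1$, where the guarantee is less sensitive to small gaps? How does $C$ really depend on $\alpha$?

### 1.1 Our results

One formula answers all three. Let
$$\rho=\frac{n-m}{n},\qquad S=\sum_{p=0}^P\alpha^p,\qquad \gamma=\frac{1+\alpha^P}{S},\qquad \kappa=\begin{cases}m&\text{if }\alpha>1/2,\\ n&\text{if }\alpha\le1/2,\end{cases}$$
and define
$$F=\gamma\,\rho^{2-\gamma}\,(T/\kappa)^{1/S}.$$
Write $C^*$ for the best coefficient attainable with memory $m$ and $P$ passes (Definition 2).

**Theorem 1.** *Let $\alpha>0$, $P\ge1$ and $2\le m<n$, with $m\ge3$ if $\alpha\le1/2$. For sufficiently large $T$,*
$$C^*=\Theta(F),$$
*with constants independent of $n,m,P,\alpha$ and $T$.*

Throughout, "sufficiently large" means $T\ge n^c$ for some $c$ depending only on $\alpha$ and $P$. Table 1 compares the theorem with earlier bounds.

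**Table 1.** Bounds on the coefficient of $H$. The notation $\widetilde O$ hides logarithms of $T$.

| | Exponent | Passes | Memory | Coefficient |
|---|---|---|---|---|
| [AKP22] | $\alpha=1$ | $P$ | $O(1)$ | $\widetilde O(T^{1/(P+1)})$ |
| [YZZ25] | $\alpha\ge1$ | $1$ | $2\le m<n$ | $O(\alpha F)$ and $\Omega(16^{-\alpha}F)$ |
| This work | $\alpha>1/2$ | $1$ | $2\le m<n$ | $\Theta(F)=\Theta(\rho(T/m)^{1/(\alpha+1)})$ |
| This work | $\alpha=1$ | $P$ | $2\le m<n$ | $\Theta(P^{-1}\rho^{2P/(P+1)}(T/m)^{1/(P+1)})$ |
| This work | $\alpha>1/2$ | $P$ | $2\le m<n$ | $\Theta(\gamma\rho^{2-\gamma}(T/m)^{1/S})$ |
| This work | $0<\alpha\le1/2$ | $P$ | $3\le m<n$ | $\Theta(\gamma\rho^{2-\gamma}(T/n)^{1/S})$ |

The role of memory changes at $\alpha=1/2$. Suppose $m\le n/2$. Above this exponent, memory improves the coefficient by the factor $m^{-1/S}$. At or below it, three slots are as good as $n/2$ up to a constant. (The required horizon depends on $\alpha$, which makes such a jump possible.) At $\alpha=1/2$ we have $H\le n$, and $nF$ agrees with the minimax rate of [HYZ25].

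Extra passes also do more than lower the exponent of $T$. For $\alpha=1$, they raise the exponent of $\rho$ from $1$ towards $2$, and they give a further factor $1/P$.

Our algorithm works even when the order of each pass is chosen with knowledge of the past. The lower bound uses this power only when $P\ge2$ and $m>n/3$. For $m\le n/3$ it suffices to alternate forward and backward passes. For $n>2mP$, one fixed order gives the same lower bound up to a factor $O(P^3)$. We do not determine the fixed-order coefficient for larger memory, or the upper bound for $m=2$ and $\alpha\le1/2$.

### 1.2 Related work

Regret minimization with bounded arm memory was studied in [LSPY18]. Agarwal, Khanna and Patil [AKP22] found the minimax exponent of $T$ for $P$ passes and gave the upper bound in Table 1. He, Ye and Zhang [HYZ25] determined the dependence of the minimax regret on $n$ and $m$. Li, Zhang, Wang and Li [LZWL23] state the lower bound $\Omega(T^{1/(P+1)}\sum_i\mu_*/\Delta_i)$ for $m=o(n/P)$, using instances with $\mu_*\ge1/2$. Theorem 1 shows that its hidden factor must decrease with both $m$ and $P$.

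Our algorithm builds on several earlier ideas. It uses successive elimination [EMM06] against a running benchmark, as in [AKP22]. Testing only a random subset of the arms, against random opponents, follows [HYZ25, YZZ25]. Our challenge subroutine is a variant of the algorithm of Jin, Huang, Tang and Xiao [JHTX21], and we adapt their analysis to obtain a tail bound at every scale. Shifting a schedule by a random offset is a classical device in online search [KRT96].

In the lower bound, the pass-by-pass likelihood argument on discarded arms follows [HYZ25], and the block layout for a fixed order follows [AKP22]. Splitting according to the first threshold crossed comes from batched bandits [GHRZ19]. To obtain absolute constants, we measure progress by a quadratic potential that bounds likelihood ratios on every sample path.

## 2 Preliminaries

**Streaming stochastic MAB.** The player knows $n,m,P,\alpha$ and $T$. At the start of each pass, an adversary fixes the order of that pass. The order may depend on all earlier actions and rewards. Between pulls, the player may discard arms and read further arms.

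The memory holds at most $m$ arms, including the one just read, and only these can be pulled. Our algorithm stores $O(1)$ numbers per held arm and, as in [AKP22], $O(1)$ further numbers. Our lower bound holds even if the player remembers the entire history.

**Gap-dependent bound.** As in [YZZ25], the gaps are unknown and may depend on $T$.

**Definition 2.** $C^*$ is the infimum of all $C$ for which some algorithm with memory $m$ and $P$ passes satisfies $\mathbf E[R(T)]\le CH$ on every instance and against every adversary.

The upper bound allows several optimal arms. The lower bound holds on Bernoulli instances with a unique optimal arm.

**Notation.** The symbols $O,\Omega,\Theta$ hide only absolute constants. Put $\beta=\max\{1,\alpha\}$ and $w_p=\alpha^{P-p}/S$ for $0\le p\le P$. Directly from the definitions,
$$\sum_pw_p=1,\qquad \frac1S\le\gamma=w_0+w_P\le1,\qquad \beta(1-w_0)\le1,\qquad 1-\alpha<\frac1S.\tag{1}$$
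The next two lemmas are proved in Appendix A.

**Lemma 3.** *Let $a_0,\dots,a_P>0$, $x_1=a_0$, and $x_{p+1}=a_px_p^\alpha$ for $1\le p\le P$. Then $x_{P+1}^{1/S}=\prod_pa_p^{w_p}$. Moreover, $\prod_pw_p^{w_p}\ge\gamma/(2e)$.*

In both of our uses, each $a_p$ equals $T^{1/S}$ up to a factor polynomial in $n$, with degree depending on $\alpha$ and $P$. Hence $x_p$ equals $T^{(1+\dots+\alpha^{p-1})/S}$ up to such a factor. For some $\delta=\delta(\alpha,P)>0$ and sufficiently large $T$, we therefore have
$$x_1\ge T^\delta,\qquad x_{p+1}/x_p\ge T^\delta,\qquad T/x_P\ge T^\delta.\tag{2}$$

**Lemma 4.** *Let $Y$ be the average of $N$ independent $[0,1]$-valued samples with mean $\mu\le v$, where $v>0$. For $0\le d\le2v$, each of the events $Y\ge\mu+d$ and $Y\le\mu-d$ has probability at most $e^{-Nd^2/(4v)}$.*

## 3 Gap-Dependent Regret Upper Bounds

One algorithm handles all memory sizes. In each pass it stores some randomly chosen arms without testing them. The other arms undergo a cheap screening, and the survivors compete for the remaining slots. The arms retained in one pass set the benchmark for the next.

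### 3.1 Two subroutines

The first subroutine maintains a global benchmark $h$. Let $\mathrm{rad}(s)=\sqrt{2\log T/s}$.

> **Algorithm 1:** $\mathrm{Screen}(M,\ell)$, for a set $M$ of held arms.
>
> For $s=1,\dots,\ell$, while $M$ is nonempty:
> 1. Pull each $i\in M$ once. Let $\hat\mu_i$ be the average of its $s$ rewards in this call.
> 2. Set $h\leftarrow\max\{h,\ \max_{i\in M}\hat\mu_i-\mathrm{rad}(s)\}$.
> 3. Remove from $M$ every $i$ with $\hat\mu_i+\mathrm{rad}(s)<h$.

**Lemma 5.** *Consider a sequence of calls with the same $\ell$, starting from $h=0$, in which every estimate satisfies $|\hat\mu_i-\mu_i|\le\mathrm{rad}(s)$. An arm of largest mean among all participants is never removed. If $i$ remains after step $s$ of a call, and $j$ takes part in that call or an earlier one, then $\Delta_i\le\Delta_j+4\,\mathrm{rad}(s)$.*

*Proof.* The benchmark never exceeds the largest mean of a participant, which gives the first claim. For the second, either $j$ has been removed, so that $h>\mu_j$, or $j$ has been pulled at least $s$ times in its call. In both cases $h\ge\mu_j-2\,\mathrm{rad}(s)$. Since $i$ remains, $h\le\mu_i+2\,\mathrm{rad}(s)$. ∎

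The second subroutine acts on a *bucket*. A bucket holds at most one arm, its *king*, together with a score $\theta$ and a counter $t$. Initially it has no king, $\theta=-\infty$ and $t=0$. Let $q_t=\lceil\log_2(t+1)\rceil$.

> **Algorithm 2:** $\mathrm{Challenge}(i,N_i,\sigma)$.
> 1. Increase $t$ by one. Set the *bar* to $\theta+\sigma$ with probability $1/q_t$, and to $\theta+4\sigma$ otherwise.
> 2. For $r=1,\dots,q_t$, draw a batch of $N_i$ fresh rewards from arm $i$, and let $Y_{i,r}$ be the average over the first $r$ batches. If $Y_{i,r}$ is below the bar, discard $i$ and return.
> 3. Arm $i$ *wins*. Discard the old king, make $i$ the king, set $\theta\leftarrow Y_{i,q_t}$, and reset $t\leftarrow0$.

Wins divide the challengers of a bucket into *epochs*, where a winner is the last arm of its epoch. Let $t_i$ be the counter during the challenge of $i$. If $i$ wins, then $t_i$ is the size of its epoch. The following lemma is proved in Appendix B.

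**Lemma 6.** *Let a fixed sequence of arms, with largest mean $\mu_\circ$, challenge one bucket. Suppose that the sequences $(Y_{i,r})_{r\ge1}$ are independent across arms, and that for all $r\ge1$ and $x\ge0$,*
$$\Pr[Y_{i,r}\ge\mu_i+x\sigma]\le e^{-rx^2},\qquad \Pr[Y_{i,r}\le\mu_i-x\sigma]\le e^{-rx^2}.\tag{3}$$
*Then:*

*(a) The expected number of batches drawn from arm $i$ is $O\big(1+\mathbf E[\sqrt{t_i}\,\mathbf 1\{i\text{ wins}\}]\big)$.*

*(b) The final king $K$ satisfies $\Pr[\mu_\circ-\mu_K\ge x\sigma]\le4e^{-x^2/200}$ for all $x\ge0$.*

### 3.2 The algorithm

Let $C=10^4F$, and define
$$\bar L_1=\frac C\rho\,e^{-1/\gamma},\qquad \bar L_{p+1}=\frac{C}{\gamma\rho^2}\Big(\frac{\bar L_p}{2400}\Big)^\alpha\quad(1\le p<P).\tag{4}$$
We use $b=\min\{\lfloor m/2\rfloor,\,n-m\}$ buckets and $f=m-1-b$ slots for untested arms. One slot is left for the arriving arm.

> **Algorithm 3:** $P$-pass algorithm for MAB.
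> 1. Draw $U$ uniformly from $[0,1/\gamma]$, and let $L_p=e^U\bar L_p$.
> 2. For $p=1,\dots,P$:
>    - Set $\ell=\lceil\rho L_p\rceil$, $\sigma=(\beta L_p)^{-1/2}$ and $h=0$. Run Screen on the memory with parameter $\ell$, then empty the memory.
>    - Start pass $p$ with $b$ empty buckets. Mark a uniformly random set of $f$ stream positions as *free*. Call the other positions *tested*, and assign each an independent uniformly random bucket.
>    - Store each free arm without pulling it.
>    - When a tested arm $i$ arrives, run $\mathrm{Screen}(\{i\},\ell)$. If $i$ is removed, discard it. Otherwise set $N_i=\lceil4L_p(1+\beta\hat\mu_i)\rceil$ and run $\mathrm{Challenge}(i,N_i,\sigma)$ in its bucket.
> 3. *(Exploitation.)* Set $h=0$ and run Screen on the memory with parameter $T$.

The algorithm stops after $T$ pulls. The marks and bucket labels can be drawn online with two counters. To keep the memory nonempty, the last arm of a pass stays in its slot even if it is rejected. If the final screening removes every arm, the algorithm pulls any held arm for the remaining rounds.

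The analysis tracks $D_p$, the smallest gap in the memory after pass $p$, with $D_0=1$. We show that $D_p$ has a Gaussian tail, and that the next pass is expensive only on arms with gap at most $2D_p$. The offset $U$ makes it unlikely that a given gap lies at the most expensive scale. Adapting $N_i$ to the mean of the arm removes the dependence on $\alpha$ from the constant.

**Theorem 7.** *Under the assumptions of Theorem 1, Algorithm 3 satisfies $\mathbf E[R(T)]=O(FH)$ on every instance and against every adversary.*

### 3.3 The proof of the upper bound

By (2), we may assume in every pass that $1\le\rho L_p\le L_p\le T$ and $\mathrm{rad}(\ell)\le1/\beta$.

**The clipped run.** We analyze a modified run. Each estimate in Screen is projected onto $[\mu_i-\mathrm{rad}(s),\mu_i+\mathrm{rad}(s)]$, and each estimate in Challenge is projected onto $[\mu_i-1/\beta,\mu_i+1/\beta]$. This run completes all $P$ passes regardless of the horizon, and then makes $T$ exploitation pulls. Lemma 5 always applies to it.

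Let $\mathcal G_p$ consist of $U$, the history before pass $p$, and the order, marks, labels and screening outcomes of pass $p$. Screening does not depend on the challenges of the same pass. Given $\mathcal G_p$, each bucket therefore receives a fixed sequence of arms, with fixed batch sizes and independent fresh rewards.

Write $g_i=1+\beta\mu_i$. For a challenger, $v=\hat\mu_i+1/\beta$ is at least $\max\{\mu_i,1/\beta\}$, and
$$4v/\sigma^2\le N_i\le9L_pg_i.\tag{5}$$
Lemma 4 gives (3) for $x\sigma\le1/\beta$. Larger deviations are impossible after clipping. Hence Lemma 6 applies conditionally on $\mathcal G_p$.

By Hoeffding's inequality and Lemma 4, the probability that some projection changes an estimate is at most
$$(2P+1)nT\cdot2T^{-4}+2Pn^2e^{-\bar L_1/\beta}\le1/T.$$
Outside this event, the real run is a prefix of the clipped run. Its expected regret thus exceeds that of the clipped run by at most $\max_i\Delta_i\le H\le FH$. From now on we consider the clipped run.

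**Lemma 8.** *Conditionally on $U$, for all $p\in[P]$ and $x>0$,*
$$\Pr[D_p\ge x]\le12\rho\,e^{-\beta L_px^2/200},\qquad \mathbf E[D_p]=O\Big(\frac\rho\kappa\Big(\frac{200}{L_p}\Big)^\alpha H\Big).$$

*Proof.* There are $n-m+1+b\le3(n-m)$ tested positions, so each arm is tested with probability at most $3\rho$.

Fix an optimal arm $*$. If it is free, then $D_p=0$. Otherwise it survives screening by Lemma 5, and $D_p\le\Delta_K$, where $K$ is the final king of its bucket. Lemma 6(b) gives the first claim. Integrating its tail bound and using $\Gamma(\alpha+1)\le\beta^\alpha$, we also get
$$\mathbf E[\Delta_K^{2\alpha}\mid\mathcal G_p]\le4\,\Gamma(\alpha+1)\Big(\frac{200}{\beta L_p}\Big)^\alpha\le4\Big(\frac{200}{L_p}\Big)^\alpha.\tag{6}$$

*Case 1: $\alpha>1/2$.* When $*$ is tested, $\Delta_K\le\Delta_K^{2\alpha}\sum_i\Delta_i^{1-2\alpha}$, where the sum is over the suboptimal arms assigned to the bucket of $*$. Since $b\ge\rho m/3$, two given arms are both tested and assigned to the same bucket with probability at most $9\rho^2/b\le27\rho/m$. The second claim now follows from (6).

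*Case 2: $\alpha\le1/2$.* Here $m\ge3$, so $f\ge1$. Let $J$ be an independent uniform choice among the free arms. When $*$ is tested,
$$D_p\le\min\{\Delta_K,\Delta_J\}\le\Delta_K^{2\alpha}\Delta_J^{1-2\alpha}\mathbf 1\{\Delta_J>0\}.$$
By symmetry, $\Pr[*\text{ is tested and }J=i]\le3\rho/(n-1)$ for each $i\ne *$. Apply (6) again. ∎

We collect lower-order costs in the quantity
$$W=\beta^2n^2\log T\sum_{i:\Delta_i>0}\Delta_i\min\{T,\Delta_i^{-2}\}.$$
For $0<\Delta\le1$ we have $\min\{T,\Delta^{-2}\}\le T^{\max\{0,1-\alpha\}}\Delta^{-2\alpha}$. By (1), this exponent of $T$ is strictly less than $1/S$. For sufficiently large $T$, it follows that
$$(P+1)W\le FH.\tag{7}$$

**Lemma 9.** *Given $U$ and the earlier history, iteration $p$ of Step 2 has expected regret*
$$O\Big(W+\rho L_p\sum_i\Delta_i\,g_i^2\,\mathbf 1\{\Delta_i\le2D_{p-1}\}\Big).$$
*The exploitation phase has regret at most $2D_PT+O(W)$.*

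*Proof.* We first bound the cost of screening. An arm that remains after step $s$ of any call in iteration $p$ satisfies
$$\Delta_i\le D_{p-1}+4\,\mathrm{rad}(s).\tag{8}$$
This is trivial for $p=1$, and it follows from Lemma 5 for $p>1$. So an arm with $\Delta_i>2D_{p-1}$ is pulled at most $\min\{T,1+128\log T/\Delta_i^2\}$ times per call. Every other arm is pulled at most $\ell\le2\rho L_p$ times per call. Each arm takes part in at most two calls, so screening is within the stated bound.

The same argument applies to exploitation, where the best held arm is never removed. There the arms with gap at most $2D_P$ cost at most $2D_PT$ in total, and the others cost $O(W)$.

We turn to the challenges. Call an arm *close* if $\Delta_i\le8\,\mathrm{rad}(\ell)$. A suboptimal close arm satisfies $L_p\le n\ell\le128n\log T/\Delta_i^2$. Since also $L_p\le T$ and $g_i\le2\beta$,
$$nL_p\sum_{i\text{ close}}\Delta_ig_i^2=O(W).\tag{9}$$
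A challenge draws at most $n$ batches. By (5) and (9), the challenges of close arms cost $O(W)$.

Now let $i$ be a challenger that is not close. By (5), Lemma 6(a) and the inequality $g_i\sqrt{t_i}\le g_i^2+t_i$, its expected cost given $\mathcal G_p$ is
$$O\big(L_p\Delta_ig_i^2+L_p\,\mathbf E[\Delta_it_i\mathbf 1\{i\text{ wins}\}\mid\mathcal G_p]\big).$$
For every earlier challenger $j$, Lemma 5 gives $\Delta_i\le\Delta_j+4\,\mathrm{rad}(\ell)$, and hence $\Delta_i\le2\Delta_j$. If $i$ wins, $\Delta_it_i$ is therefore at most twice the sum of the gaps in its epoch.

Epochs are disjoint, so these costs add up to $O(L_p\sum_j\Delta_jg_j^2)$, with $j$ ranging over all challengers. The close ones contribute $O(W)$ by (9). Any other challenger has $\Delta_j\le2D_{p-1}$ by (8). Finally, each arm is tested with probability at most $3\rho$. ∎

*Proof of Theorem 7.* By (7), the terms $W$ contribute $O(FH)$ in total. We bound the remaining terms in three parts.

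**The first pass.** If $\alpha\le1$, then $g_i\le2$. If $\alpha>1$, then $g_i\le1+\alpha(1-\Delta_i)\le\Delta_i^{-\alpha}$. Thus $g_i^2\le4\Delta_i^{-2\alpha}$ for every suboptimal arm. Since $\rho L_1\le C$, the first iteration contributes $O(CH)$.

**The later passes.** By (1), $(1-\alpha)U\le1$. Together with (4) and $\beta^2\le3^\alpha$, this gives
$$\rho^2\beta^2L_{p+1}\le\frac{eC}{\gamma}\Big(\frac{L_p}{800}\Big)^\alpha\qquad(1\le p<P).$$
Put $\phi(y)=y^\alpha e^{-y}$ and $c_i=\beta\Delta_i^2/800$. By Lemmas 8 and 9, iteration $p+1$ contributes, given $U$,
$$O\Big(\rho^2\beta^2L_{p+1}\sum_i\Delta_ie^{-c_iL_p}\Big)=O\Big(\frac{C}{\gamma\beta^\alpha}\sum_{i:\Delta_i>0}\Delta_i^{1-2\alpha}\phi(c_iL_p)\Big).$$
These iterations therefore cost $O(CH)$ together, provided that
$$\sum_{p<P}\mathbf E\,\phi(cL_p)=O(\gamma\beta^\alpha)\qquad\text{for every }c>0.$$

Suppose $\alpha\ge1/2$. By (2), the intervals $[\bar L_p,e^{1/\gamma}\bar L_p]$ are disjoint. Since $U$ has density $\gamma$, the sum is at most
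$$\gamma\int_0^\infty\phi(y)\,\frac{dy}y=\gamma\,\Gamma(\alpha)\le2\gamma\beta^\alpha.$$

Suppose $\alpha<1/2$. Then $\gamma>1/2$ and $\phi(y)\le\min\{y^\alpha,y^{-\alpha}\}$. By (2), the numbers $(cL_p)^\alpha$ at least double at each step. So the sum is at most $4\le8\gamma$.

**Exploitation.** Extend (4) by $\bar L_{P+1}=\frac C\rho(\bar L_P/2400)^\alpha$. By Lemma 3 and (1),
$$\bar L_{P+1}^{1/S}=C\rho^{\gamma-2}\gamma^{\gamma-1}e^{-w_0/\gamma}\,2400^{-\alpha(1-w_0)}\ge\frac{10^4\gamma^\gamma}{2400e}\Big(\frac T\kappa\Big)^{1/S}\ge\Big(\frac T\kappa\Big)^{1/S},$$
where the last step uses $\gamma^\gamma\ge e^{-1/e}$. Hence $\frac{\rho T}{\kappa}(200/L_P)^\alpha\le C$, and Lemma 8 gives $T\,\mathbf E[D_P]=O(CH)$.

Since $C=10^4F$, the theorem follows. ∎

## 4 Gap-Dependent Regret Lower Bounds

As in [YZZ25], we prove a bound in terms of the number $k$ of competitive arms and then choose $k$.

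**Theorem 10.** *Let $\alpha>0$, $P\ge1$ and $2\le m<k\le n$, with $k=n$ if $\alpha\le1/2$. Consider any one of the following settings.*

1. *The orders may depend on the history, and $z=\lceil(k-m)/3\rceil$.*
2. *The passes alternate between the order $1,\dots,n$ and its reverse, $k\ge3m$, and $z=\lceil k/12\rceil$.*
3. *Every pass has the order $1,\dots,n$, $k>2mP$, and $z=\lceil\frac14\lfloor(k-1)/P\rfloor\rceil$.*

*Put $\lambda=z/k$ and $C=10^{-5}\gamma\lambda^{2-\gamma}(T/k)^{1/S}$. For sufficiently large $T$ and every algorithm, there is a Bernoulli instance with a unique optimal arm, presented as in that setting, on which $\mathbf E[R(T)]>CH$.*

For $\alpha>1/2$, take $k=\min\{n,3m\}$ in the first two settings and $k=2mP+1$ in the third. For $\alpha\le1/2$, take $k=n$. In the three settings, $\lambda$ is at least $2\rho/9$, $1/12$ and $1/(5P)$ respectively. Also $k\le3\kappa$ in the first two, and $k\le3P\kappa$ in the third. This gives the following corollary, which together with Theorem 7 proves Theorem 1.

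**Corollary 11.** *For all $\alpha>0$, $P\ge1$, $2\le m<n$ and sufficiently large $T$, we have $C^*=\Omega(F)$. If $m\le n/3$, this holds with alternating forward and backward passes. If $n>2mP$, the coefficient is $\Omega(F/P^3)$ even with one fixed order.*

### 4.1 The construction of the hard instances

Let $r=\lfloor n/k\rfloor$. For $j\in[r]$, define
$$G_j=\{(j-1)k+1,\dots,jk\},\qquad u_j=\frac{1+j/r}{8\beta}.$$
We use three kinds of Bernoulli instances.

- In the *reference instance* $\nu_g$, for $g\in[r]$, the arms of $G_j$ have mean $u_j$ for each $j\le g$. All other arms have mean $0$.
- The instance $\nu_{g,i,\varepsilon}$ is obtained from $\nu_g$ by raising the mean of one arm $i\in G_g$ by $\varepsilon$.
- The instance $\nu'$ is obtained from $\nu_r$ by raising the mean of arm $rk$ to $1$.

The first pass always has the order $1,\dots,n$. Each group then looks like the best one when it arrives, so the player must divide its initial effort among all groups. The means are of order $1/\beta$, which avoids a loss depending on $\alpha$.

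Suppose, for a contradiction, that an algorithm has expected regret at most $CH$ on all instances of the last two kinds, under all orders permitted by the setting. Each of these instances has a unique optimal arm. We assume nothing about the regret on the reference instances.

### 4.2 The proof of the lower bounds

We first find a group that receives few pulls in the first pass. We then show that a player who knows little about this group at one pass cannot wait long before the next.

**Lemma 12.** *There is $g\in[r]$ with the following property. On $\nu_g$, before arm $gk$ is first read, the expected number of pulls is at most $3Cn$, and the expected number of pulls in $G_g$ is at most $6Ck$.*

*Proof.* Every positive gap of $\nu'$ is at least $1-1/(4\beta)\ge3/4$. Also $(1-1/(4\beta))^{2\beta}\ge1/2$, so $H\le2n$ on $\nu'$. The expected number of suboptimal pulls on $\nu'$ is thus at most $3Cn$.

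All pulls made before arm $rk$ is read are suboptimal. By averaging, some group $G_g$ receives at most $3Cn/r\le6Ck$ of them in expectation. Until arm $gk$ is read, the runs on $\nu'$ and $\nu_g$ have the same law. ∎

Fix this $g$, and put $G=G_g$, $\mu=u_g$ and $v=\mu(1-\mu)\ge1/(11\beta)$. From now on, $\Pr$ and $\mathbf E$ refer to $\nu_g$.

**A potential.** Let $X_t$ be the reward in round $t$, and let $\xi_t=(X_t-\mu)/\sqrt v$. For $i\in G$, define
$$V_i(t)=\Big(\sum_{s\le t:A_s=i}\xi_s\Big)^2+\sum_{s\le t:A_s=i}\xi_s^2,\qquad V(t)=\sum_{i\in G}V_i(t).$$
We use the filtration generated by the player's random seed and the first $t$ rewards. Each pull in $G$ increases $V$ by $2$ in conditional expectation. So for every stopping time $\tau\le T$,
$$\mathbf E[V(\tau)]=2\,\mathbf E\big[\#\{t\le\tau:A_t\in G\}\big]\le2\,\mathbf E[\tau].\tag{10}$$

**Checkpoints.** We may assume that after its last pull the player reads through all remaining passes. In each pass $p$ we designate a *checkpoint*, the moment at which a specified arm of $G$ is read. Let $\tau_p$ be the number of pulls made before it, and put $\tau_{P+1}=T$. These are stopping times.

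**Lemma 13.** *In each setting of Theorem 10, one can choose orders, checkpoints and sets $Z_p\subseteq G$ of size $z$, as functions of the history, such that for all $p\in[P]$:*

*(i) no arm of $Z_p$ is pulled in a round $t$ with $\tau_p<t\le\tau_{p+1}$;*

*(ii) $V_i(\tau_p)\le V(\tau_p)/z$ for every $i\in Z_p$.*

*Proof.* Call an arm *lost* if it has been read in the current pass and is not in the memory. A lost arm cannot be pulled until it is read in the next pass. In each setting we exhibit at least $2z-1$ lost arms of $G$ at the checkpoint. We let $Z_p$ consist of the $z$ of them with the smallest $V_i(\tau_p)$. At least $z$ arms have a value no smaller than every value in $Z_p$, which gives (ii).

*Setting 1.* The first checkpoint is at the last arm of $G$. Pass $p+1$ puts $Z_p$ at the end of the stream, and its checkpoint is at the first arm of $Z_p$. This gives (i). At every checkpoint at least $k-z+1$ arms of $G$ have been read in that pass, so at least $k-z+1-m\ge2z-1$ are lost.

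*Setting 2.* Split $G$ into two consecutive halves. The checkpoint is at the first arm of the half that comes second, and we use the lost arms of the other half. There are at least $\lfloor k/2\rfloor-(m-1)\ge k/6>2z-2$ of them. Their half comes second in the next pass, which gives (i).

*Setting 3.* Let $s=\lfloor(k-1)/P\rfloor\ge2m$. Split $G$, in stream order, into blocks $B_P,\dots,B_1$ of size $s$ and a nonempty block $B_0$. Checkpoint $p$ is at the first arm of $B_{p-1}$, and we use the lost arms of $B_p$. There are at least $s-m\ge s/2>2z-2$ of them. The next checkpoint is at the first arm of $B_p$, which gives (i). ∎

We use this rule for the orders on $\nu_g$ and on every $\nu_{g,i,\varepsilon}$. The first checkpoint is no later than the reading of arm $gk$. So Lemma 12 and (10) give
$$\mathbf E[\tau_1]\le3Cn,\qquad\mathbf E[V(\tau_1)]\le12Ck.\tag{11}$$

For $y>0$, define the stopping time $\tau(y)=\tau_p$, where $p\in[P]$ is the first index with $V(\tau_p)>zy$. If there is no such index, let $\tau(y)=T$.

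**Lemma 14.** *Fix $\delta=\delta(\alpha,P)>0$. For sufficiently large $T$ and all $y\ge T^\delta$,*
$$2\,\mathbf E[\tau(y)]\le500^\beta\,Cky^\alpha/\lambda.$$

*Proof.* Let $\varepsilon=\sqrt{\beta v/y}$. Then $\varepsilon^{-2}\le11y$, and $\varepsilon\le v/2$ for sufficiently large $T$. Fix $i\in G$.

On $\nu_{g,i,\varepsilon}$ we have $H\le2k\varepsilon^{1-2\alpha}$. Indeed, if $\alpha\le1/2$, there are no arms outside $G$. If $\alpha>1/2$, those arms have gaps at least $1/(8\beta n)$, and they contribute at most $n(8\beta n)^{2\alpha-1}\le\varepsilon^{1-2\alpha}$ for sufficiently large $T$. Every arm other than $i$ has gap at least $\varepsilon$. Hence on this instance the expected number of rounds with $A_t\ne i$ is at most $2Ck\varepsilon^{-2\alpha}$.

After $t-1$ rounds, the likelihood ratio of $\nu_{g,i,\varepsilon}$ to $\nu_g$ is
$$\prod_{s<t:A_s=i}\Big(1+\frac{\varepsilon(X_s-\mu)}{v}\Big)=\prod_{s<t:A_s=i}\big(1+\sqrt{\beta/y}\;\xi_s\big).$$
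We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. On the event $V_i(t-1)\le y$, the ratio is therefore at least $e^{-\sqrt\beta-\beta}\ge e^{-2\beta}$. The choice $A_t$ is determined by the seed and the first $t-1$ rewards, so a change of measure gives
$$\sum_{t=1}^T\Pr[A_t\ne i,\ V_i(t-1)\le y]\le e^{2\beta}\cdot2Ck(11y)^\alpha\le2\cdot82^\beta Cky^\alpha.\tag{12}$$

Now consider a round $t$ with $\tau_1<t\le\tau(y)$. It lies in $(\tau_p,\tau_{p+1}]$ for some $p$ with $V(\tau_p)\le zy$. By Lemma 13, each of the $z$ arms $i\in Z_p$ satisfies $A_t\ne i$ and $V_i(t-1)=V_i(\tau_p)\le y$. Summing (12) over $i\in G$ yields
$$z\,\mathbf E[\tau(y)-\tau_1]\le2\cdot82^\beta Ck^2y^\alpha.$$
For sufficiently large $T$ we have $y^\alpha\ge3n$. With (11), this gives $\mathbf E[\tau(y)]\le3\cdot82^\beta Cky^\alpha/\lambda$. The lemma follows because $6\cdot82^\beta\le500^\beta$. ∎

*Proof of Theorem 10.* Define
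$$y_1=\frac{12C}{\lambda w_0},\qquad y_{p+1}=\frac{500^\beta C}{\lambda^2w_p}\,y_p^\alpha\quad(1\le p<P),\qquad y_{P+1}=\frac{500^\beta C}{\lambda w_P}\,y_P^\alpha.$$
By (2), $T^\delta\le y_1\le\dots\le y_P$. Let $Q$ be the first index $p\in[P]$ with $V(\tau_p)>zy_p$, and let $Q=P+1$ if there is none.

By (11) and Markov's inequality, $\Pr[Q=1]\le w_0$.

Let $1\le p<P$ and suppose $Q=p+1$. Since the thresholds increase, $\tau(y_p)=\tau_{p+1}$, and so $V(\tau(y_p))>zy_{p+1}$. Markov's inequality, (10) and Lemma 14 give
$$\Pr[Q=p+1]\le\frac{500^\beta Cky_p^\alpha}{\lambda zy_{p+1}}=w_p.$$

The weights sum to one, so $\Pr[Q=P+1]\ge w_P$. On this event $\tau(y_P)=T$. Thus $w_PT\le\mathbf E[\tau(y_P)]$, and Lemma 14 gives $T/k\le y_{P+1}$. On the other hand, by Lemma 3 and (1),
$$y_{P+1}^{1/S}=C\lambda^{\gamma-2}\,12^{w_0}\,500^{\beta(1-w_0)}\prod_pw_p^{-w_p}\le\frac{12000e}{\gamma}\,C\lambda^{\gamma-2}<\Big(\frac Tk\Big)^{1/S}.$$
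This is a contradiction. ∎

## A Omitted Proofs in Section 2

*Proof of Lemma 3.* Unrolling the recursion gives $x_{P+1}=\prod_pa_p^{\alpha^{P-p}}$, which is the first claim.

For the second, let $u=\min\{\alpha,1/\alpha\}$ and $w=\max\{w_0,w_P\}\ge\gamma/2$. In decreasing order, the weights are $wu^j$ for $0\le j\le P$. Hence $\prod_pw_p^{w_p}=wu^{\bar\jmath}$, where $\bar\jmath=\sum_jjwu^j$. If $u=1$, we are done. Otherwise $\bar\jmath$ is the mean of a geometric variable conditioned to be at most $P$, so $\bar\jmath\le u/(1-u)$. Since $\log(1/u)\le(1-u)/u$, we get $u^{\bar\jmath}\ge1/e$. ∎

*Proof of Lemma 4.* For one sample $X$ and $|s|\le1$, convexity gives
$$\log\mathbf E\,e^{s(X-\mu)}\le\mu(e^s-1-s)\le vs^2.$$
Apply the exponential Markov inequality with $s=\pm d/(2v)$. ∎

## B Omitted Proofs in Section 3

*Proof of Lemma 6.* A union bound in (3) gives, for $x\ge1$,
$$\Pr\big[\inf_rY_{i,r}<\mu_i-x\sigma\big]\le\sum_{r\ge1}e^{-rx^2}\le2e^{-x^2}.\tag{13}$$
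By independence, (3) and (13) also hold conditionally on all earlier challenges.

**(a)** Condition on the earlier challenges. This fixes $\theta$ and $t=t_i$.

Suppose $\mu_i\le\theta+3\sigma$. With the high bar, batch $r+1$ is drawn only if $Y_{i,r}\ge\mu_i+\sigma$. So the expected number of batches is at most $1+\sum_{r\ge1}e^{-r}\le2$. The low bar has probability $1/q_t$ and costs at most $q_t$ batches. The total expectation is at most $3$.

Suppose $\mu_i>\theta+3\sigma$. By (13) with $x=2$, the arm passes the low bar with probability at least $1/2$. It thus wins with probability at least $1/(2q_t)$, and the number of batches is at most $q_t\le2q_t^2\Pr[i\text{ wins}]$.

Since $q_t^2=O(\sqrt t)$, averaging over the earlier challenges proves (a).

**(b)** The score changes only at wins, and each win raises it by at least $\sigma$. After the challenge of $i$, whether or not it wins,
$$\theta\ge\inf_rY_{i,r}-4\sigma.\tag{14}$$

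Fix an integer $s\ge16$. Let $I_s$ be the set of challengers with $s\sigma\le\mu_\circ-\mu_i<(s+1)\sigma$. Call a win of $i\in I_s$ *inflated* if the new score is at least $\mu_i+s\sigma/2$.

Apply (13) and (14) to a best challenger, with $x=s/2-4\ge s/4$. The final score is at least $\mu_\circ-s\sigma/2$, except with probability at most $2e^{-s^2/16}$. When the final score is this large, $K\in I_s$ requires an inflated win.

To bound the probability of an inflated win, let $\theta_0=\mu_\circ-(s+7)\sigma$. Every $i\in I_s$ satisfies $\mu_i-7\sigma\le\theta_0<\mu_i-6\sigma$.

*Challenges with $\theta<\theta_0$.* By (13) and (14) with $x=2$, each challenger from $I_s$ lifts the score above $\theta_0$ with conditional probability at least $1/2$. In expectation, at most two of them therefore arrive while $\theta<\theta_0$. Each has an inflated win with conditional probability at most $e^{-s^2/4}$. The total is at most $2e^{-s^2/4}$.

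*Challenges with $\theta\ge\theta_0$.* In the $j$-th epoch with such a score, the bar is at least $\theta_0+j\sigma$. An inflated win at counter $t$ in this epoch requires
$$Y_{i,q_t}\ge\mu_i+x_j\sigma,\qquad\text{where }x_j=\max\{s/2,\,j-7\}.$$
At most one challenger corresponds to each pair $(j,t)$, and its identity is determined by the earlier challenges. Exactly $2^{r-1}$ values of $t$ have $q_t=r$. The total probability is thus at most
$$\sum_{j\ge1}\sum_{r\ge1}2^{r-1}e^{-rx_j^2}\le2\sum_{j\ge1}e^{-x_j^2}\le(s+18)e^{-s^2/4}.$$

Altogether,
$$\Pr[K\in I_s]\le2e^{-s^2/16}+(s+20)e^{-s^2/4}\le3e^{-s^2/16}.$$
For $x\ge16$, summing over $s\ge\lfloor x\rfloor$ gives
$$\Pr[\mu_\circ-\mu_K\ge x\sigma]\le4e^{-\lfloor x\rfloor^2/16}\le4e^{-x^2/200}.$$
For $x<16$, the claimed bound exceeds $1$. ∎
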